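# Counting AGM Revision Operators: Almost All Horn Revision Is Non-Transitive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Falakh, Rudolph, and Sauerwald showed that AGM revision in a Tarskian logic is minimization along a total relation that need not be transitive. We ask how many operators depend on this freedom. For Horn logic over $n$ atoms, a complete belief state can be revised in $2^{\Theta(4^n/\sqrt n)}$ semantically different AGM ways, of which at most $2^{n2^n}$ come from total preorders. We then prove a zero–one law for all logics whose model sets are the relations closed under a fixed set of idempotent operations on a finite domain: either all AGM operators are total-preorder-representable, or the proportion of such operators is doubly exponentially small in the number of variables. If some two-element set of interpretations is inexpressible, the proportion remains so after excluding all preference cycles up to any fixed length. Finally, we show that the growth rate for Boolean affine logic lies strictly between those for classical and Horn logic.

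## 1 Introduction

An agent who revises her beliefs has to decide which models of the new information to retain. For classical propositional logic over finitely many atoms, Katsuno and Mendelzon [17] showed that she obeys the postulates of Alchourrón, Gärdenfors, and Makinson (AGM) [1] exactly when she retains the best models under a suitable total preorder.

This correspondence can fail in weaker logics. Delgrande and Peppas [7] found a Horn operator that satisfies the postulates but has cyclic preferences, and they excluded such operators by a further postulate scheme, (Acyc). Falakh, Rudolph, and Sauerwald [12], henceforth FRS, kept the postulates unchanged and weakened transitivity to *min-retractivity*. They also proved that a logic has an AGM operator without a preorder representation exactly when it contains a *critical loop*.

These results do not say how much is at stake in choosing between the two remedies. The additional operators might be a few exceptions, or they might be nearly all there is. We therefore ask:

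> How many AGM operators does a logic have, and what proportion of them can be represented by total preorders?

Let $n$ be the number of variables and $N$ the number of interpretations. Logarithms are binary. Total preorders provide at most $2^{N\log N}$ ways of revising a given belief state. We compare this with the largest number of ways that the postulates permit for a belief state.

- **Horn logic.** The logarithm of this number is $\Theta(N^2/\sqrt{\log N})$. Both bounds come from Dedekind numbers (Section 3).
- **A zero–one law.** In every finite-domain fragment defined by idempotent operations, either all operators are representable, or the logarithm is at least $N^{1+\varepsilon}$ for large $n$ (Section 4). Thus one critical loop makes representable operators asymptotically negligible.
- **Short cycles.** In any logic with finitely many interpretations, excluding cycles of length at most $k$ reduces the logarithm to $N^{1+O(1/k)}$. This is tight, up to the constant in the exponent, in each of the above fragments that cannot express every pair of interpretations (Section 5). Here $k$ is fixed and $N$ grows.
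- **Intermediate growth.** For Boolean affine logic and large $n$, the logarithm lies between $N^{1.377}$ and $N^{1.994}$ (Section 6). We do not determine the exact exponent.

Section 7 discusses the choice of prior beliefs, and Section 8 reviews related work.

## 2 Preliminaries

### 2.1 Base Logics and Postulates

A *base logic* $\mathbb B$ [12] provides a set $\Omega$ of interpretations, or *worlds*, and a family of bases $\Gamma$ with model sets $[\![\Gamma]\!]\subseteq\Omega$. It has an operation $\Cup$ on bases that intersects model sets. We assume that $N=|\Omega|\ge2$ is finite and that some base is inconsistent. Model sets of bases are called *closed*.

An *AGM operator* is a binary operation $\circ$ on bases that satisfies:

- (G1) $\mathcal K\circ\Gamma\models\Gamma$.
- (G2) If $\mathcal K\Cup\Gamma$ is consistent, then $\mathcal K\circ\Gamma\equiv\mathcal K\Cup\Gamma$.
- (G3) If $\Gamma$ is consistent, then so is $\mathcal K\circ\Gamma$.
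- (G4) Equivalent arguments give equivalent results.
- (G5) $(\mathcal K\circ\Gamma_1)\Cup\Gamma_2\models\mathcal K\circ(\Gamma_1\Cup\Gamma_2)$.
- (G6) The converse of (G5) holds if $(\mathcal K\circ\Gamma_1)\Cup\Gamma_2$ is consistent.

When counting, we identify operators whose results are always equivalent. An operator is *representable* (total-preorder-representable in [12]) if, for each $\mathcal K$, there is a total preorder $\preceq$ with $[\![\mathcal K\circ\Gamma]\!]=\min([\![\Gamma]\!],\preceq)$ for all $\Gamma$. The preorder can always be made faithful: by (G2), moving the models of $\mathcal K$ to a new lowest level changes none of these minima.

The scheme (Acyc) consists of the following postulates, where $\oplus$ is addition modulo $\ell$.

- (Acyc$_k$) If $\ell\le k$ and $\Gamma_i\Cup(\mathcal K\circ\Gamma_{i\oplus1})$ is consistent for all $0\le i<\ell$, then $\Gamma_0\Cup(\mathcal K\circ\Gamma_{\ell-1})$ is consistent.

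### 2.2 Fragments

Let $D$ be a finite set with $|D|\ge2$. Let $F$ be a set of *idempotent* operations on $D$, meaning that $f(x,\dots,x)=x$ for all $f\in F$. The *fragment* $\mathbb B_n(F)$ has the worlds $D^n$. Its closed sets are the subsets of $D^n$ preserved by coordinatewise application of the operations in $F$. In particular, $\emptyset$ and all singletons are closed.

**Example 2.1.** For $D=\{0,1\}$, the empty set of operations gives classical logic. Conjunction gives Horn logic $\mathbb H_n$, ternary majority gives Krom (2-CNF) logic $\mathbb K_n$, and $x+y+z \bmod 2$ gives the affine logic $\mathbb A_n$ of linear equations [21]. We identify Boolean worlds with their sets of true atoms.

A *term operation* is a composition of projections and members of $F$. The smallest closed set containing $a_1,\dots,a_j$ is
$$\langle a_1,\dots,a_j\rangle=\{t(a_1,\dots,a_j)\mid t\text{ a $j$-ary term operation}\}.$$
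Term operations are idempotent. Hence any that is not a projection depends on at least two arguments.

### 2.3 From Operators to Selections

**Definition 2.2 (selection).** A *selection* is a map $c$ from closed sets to closed sets such that:

- (S1) $c(X)\subseteq X$, and $c(X)\ne\emptyset$ if $X\neq\emptyset$.
- (S2) If $Y\subseteq X$ and $Y\cap c(X)\ne\emptyset$, then $c(Y)=Y\cap c(X)$.

For a closed set $K$, it is a *$K$-selection* if $c(X)=X\cap K$ whenever $X\cap K\neq\emptyset$.

Condition (S1) restates (G1) and (G3), and (S2) restates (G5) and (G6). So an AGM operator amounts to an independent choice of one $K$-selection for each closed $K$, through $c_{[\![\mathcal K]\!]}([\![\Gamma]\!])=[\![\mathcal K\circ\Gamma]\!]$.

Given a selection, write $a\trianglelefteq b$ if $a\in c(X)$ and $b\in X$ for some closed $X$. Write $a\lhd b$ if $a\trianglelefteq b$ holds and $b\trianglelefteq a$ fails. In a fragment, (S2) shows that $a\trianglelefteq b$ is equivalent to $a\in c(\langle a,b\rangle)$.

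We call $c$ *$k$-acyclic* if there is no sequence $a_0\trianglelefteq\dots\trianglelefteq a_{\ell-1}\lhd a_0$ with $\ell\le k$. Every selection is 2-acyclic. The next lemma collects facts familiar from [8, 12]. Part (a) is min-retractivity.

**Lemma 2.3.** *Let $c$ be a selection and let $X$ be closed.*

*(a) If $a\in X$, $b\in c(X)$, and $a\trianglelefteq b$, then $a\in c(X)$.*

*(b) $c(X)=\{a\in X\mid a\trianglelefteq b\text{ for all }b\in X\}$. Thus $\trianglelefteq$ determines $c$.*

*(c) If $b\trianglelefteq a\trianglelefteq a'$ all lie in $X$, and one of them lies in $c(X)$, then $b\trianglelefteq a'$.*

*(d) An AGM operator satisfies (Acyc$_k$) if and only if all its selections are $k$-acyclic.*

*Proof.* (a) Let $Y$ witness $a\trianglelefteq b$. Two applications of (S2) give $a\in c(Y)\cap X=c(X\cap Y)=c(X)\cap Y$.

(b) One inclusion holds by definition. For the other, apply (a) with any $b\in c(X)$.

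(c) At most two applications of (a) give $b\in c(X)$.

(d) Let $c$ be $k$-acyclic, and let $X_0,\dots,X_{\ell-1}$ satisfy the premise of (Acyc$_k$). Choose $a_{i\oplus1}\in X_i\cap c(X_{i\oplus1})$. Then $a_i\trianglelefteq a_{i\oplus1}$ for all $i$, so $k$-acyclicity gives $a_0\trianglelefteq a_{\ell-1}$. By (a), $a_0\in X_0\cap c(X_{\ell-1})$.

Conversely, suppose a forbidden sequence exists, and let $X_i$ witness $a_i\trianglelefteq a_{i\oplus1}$. Then (Acyc$_k$) supplies $z\in X_0\cap c(X_{\ell-1})$. Since $a_0\trianglelefteq z$, part (a) gives $a_0\in c(X_{\ell-1})$. This contradicts $a_{\ell-1}\lhd a_0$. ∎

We write $\nu(\mathbb B)$ for the number of selections, $\nu_k(\mathbb B)$ for the number of $k$-acyclic ones, and $\nu_{\rm tp}(\mathbb B)$ for the number given by minimization along a total preorder. Then
$$\nu=\nu_2\ge\nu_3\ge\dots\ge\nu_{\rm tp}\qquad\text{and}\qquad\nu_{\rm tp}\le N^N.$$

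**Observation 2.4.** *For $k\ge2$, the proportion of representable operators among the AGM operators satisfying (Acyc$_k$) is at most $N^N/\nu_k$.*

Indeed, this proportion is a product of one factor for each closed $K$. No factor exceeds $1$, and the factor for $K=\emptyset$ is $\nu_{\rm tp}/\nu_k$.

Several of our upper bounds use the following encoding.

**Lemma 2.5.** *Let $U$ be a set of vertices of a finite digraph such that no arc leaves $U$. Then $U$ is the set of vertices reachable from some $I\subseteq U$ that has no arc between distinct members.*

*Proof.* Take an inclusion-minimal $I\subseteq U$ from which all of $U$ is reachable. The head of an arc between distinct members could be removed. ∎

## 3 Counting Operators in Horn Logic

The Dedekind number $\operatorname{Ded}(m)$ counts the monotone Boolean functions of $m$ variables, or equivalently the antichains in $\{0,1\}^m$. We use the classical bounds [15]
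$$2^{\binom m{\lfloor m/2\rfloor}}\le \operatorname{Ded}(m)\le3^{\binom m{\lfloor m/2\rfloor}}.\tag{1}$$

**Theorem 3.1.** *For $n\ge2$,*
$$\operatorname{Ded}(2n-4)\le\nu_3(\mathbb H_n)\le\nu(\mathbb H_n)\le3^{3^n}\operatorname{Ded}(n)^{2^n}.$$
*Consequently, $\log\nu(\mathbb H_n)$ and $\log\nu_3(\mathbb H_n)$ are $\Theta(4^n/\sqrt n)$. In contrast, $\log\nu_{\rm tp}(\mathbb H_n)=(1+o(1))\,n2^n$.*

We prove the lower bound first and the upper bound second.

### 3.1 From Monotone Functions to Selections

For $x,y\in\{0,1\}^{n-2}$, put $\alpha_x=(1,0,x)$ and $\beta_y=(0,1,y)$. Let $A$ and $B$ be the sets of these two kinds of worlds. Both are closed under intersection. So if a closed set $X$ meets $A$, then $X\cap A$ has a least element under inclusion, and likewise for $B$.

Let $f(x,y)$ be a Boolean function that is non-increasing in $x$ and non-decreasing in $y$. There are $\operatorname{Ded}(2n-4)$ such functions. Define $c_f(X)$ as follows.

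- If $X$ meets neither $A$ nor $B$, then $c_f(X)=X$.
- If $X$ meets exactly one of them, select the least element of that intersection.
- Otherwise, let $\alpha_x$ and $\beta_y$ be the two least elements. Select $\alpha_x$ if $f(x,y)=1$, and $\beta_y$ if $f(x,y)=0$.

**Lemma 3.2.** *The maps $c_f$ are pairwise distinct 3-acyclic selections.*

*Proof.* The values of $c_f$ are closed, and (S1) is clear. Condition (S2) is immediate if $X$ misses $A\cup B$. Suppose that $c_f(X)=\{\alpha_x\}$ and $\alpha_x\in Y\subseteq X$. Then $\alpha_x$ is least in $Y\cap A$. If $Y$ meets $B$, the least elements $\beta_y$ of $X\cap B$ and $\beta_{y'}$ of $Y\cap B$ satisfy $y\subseteq y'$. Hence $f(x,y')\ge f(x,y)=1$. In either case $c_f(Y)=\{\alpha_x\}$. The case $c_f(X)=\{\beta_y\}$ is symmetric.

The world $\alpha_x\cap\beta_y$ lies outside $A\cup B$. Evaluating $c_f$ on $\langle\alpha_x,\beta_y\rangle$ therefore gives $\alpha_x\lhd\beta_y$ if $f(x,y)=1$, and $\beta_y\lhd\alpha_x$ otherwise. So $c_f$ determines $f$.

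If $a\trianglelefteq b$ and $a\notin A\cup B$, then $b\notin A\cup B$ and $b\trianglelefteq a$. Thus a violation of 3-acyclicity consists of three distinct worlds of $A\cup B$. Within $A$, and within $B$, the relation $\trianglelefteq$ implies inclusion, so the cycle meets both sets. A cycle $\alpha_x\trianglelefteq\alpha_{x'}\trianglelefteq\beta_y\trianglelefteq\alpha_x$ would give $x\subseteq x'$, $f(x',y)=1$, and $f(x,y)=0$, which is impossible. The case of two worlds from $B$ is symmetric. ∎

**Example 3.3.** Read $A$ and $B$ as two competing explanations, and $x,y$ as the abnormalities they require. An agent accepts $A$ precisely when it needs no abnormality beyond those needed by $B$. That is, $f(x,y)=1$ if and only if $x\subseteq y$. This rule is a selection, but two abnormalities already give
$$\alpha_{10}\lhd\beta_{10}\lhd\alpha_{01}\lhd\beta_{01}\lhd\alpha_{10}.$$

### 3.2 From Selections to Antichains

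**Lemma 3.4.** *A Horn selection is determined by the restriction of $\trianglelefteq$ to inclusion-comparable pairs, together with one antichain for each world.*

*Proof.* Suppose the restriction is known, and fix a world $b$. For $a$ incomparable with $b$, we have $\langle a,b\rangle=\{a,b,a\cap b\}$. Let $V_b$ consist of those $a$ incomparable with $b$ for which $a\cap b\notin c(\langle a,b\rangle)$. By Lemma 2.3(b), the restriction determines $V_b$.

If $a\notin V_b$ is incomparable with $b$, then Lemma 2.3(a) shows that $b\trianglelefteq a$ is equivalent to $b\trianglelefteq a\cap b$, which is known. It remains to encode
$$U_b=\{a\in V_b\mid b\trianglelefteq a\}.$$

On $V_b$, draw an arc from $a$ to $a'$ if they are comparable and $a\trianglelefteq a'$. This digraph is known. Consider an arc with $a\in U_b$. Because $a$ and $a'$ are comparable, the set
$$X=\{b,\ a,\ a',\ a\cap b,\ a'\cap b\}$$
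is closed. By (S2) and the definition of $V_b$, neither $a\cap b$ nor $a'\cap b$ lies in $c(X)$. Lemma 2.3(c) now gives $b\trianglelefteq a'$. So no arc leaves $U_b$.

Two comparable worlds form a closed set. Hence any two comparable members of $V_b$ are joined by an arc. The set $I$ that Lemma 2.5 provides for $U_b$ is therefore an antichain. ∎

*Proof of Theorem 3.1.* There are fewer than $3^n$ comparable pairs of distinct worlds, and each admits three values of $c$. Lemmas 3.2 and 3.4 give the displayed inequalities, and (1) gives their order of growth.

For $\nu_{\rm tp}$, consider the linear orders that rank worlds with more true atoms first. Each defines a selection. If $|a|=|b|$, its value on $\langle a,b\rangle$ reveals which of $a,b$ comes first. Hence
$$N^N\ge\nu_{\rm tp}(\mathbb H_n)\ge\prod_{i=0}^n\binom ni!\ \ge\ \frac{N!}{(n+1)^N},$$
which gives the last assertion. ∎

By Observation 2.4, the proportion of representable Horn operators is at most $2^{-\Omega(4^n/\sqrt n)}$.

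## 4 Generalization to Arbitrary Fragments

Fix $D$ and a set $F$ of idempotent operations on it. Put
$$N=|D|^n,\qquad q=|D|^{|D|^4},\qquad\varepsilon=\frac1{q\log q}.$$

**Theorem 4.1 (zero–one law).**

*(I) If every ternary term operation is a projection, then for all $n$, every AGM operator for $\mathbb B_n(F)$ is representable. Moreover, $\log\nu=(1+o(1))N\log N$.*

*(II) Otherwise, $\log\nu(\mathbb B_n(F))\ge N^{1+\varepsilon}$ for all large $n$. The proportion of representable operators is then at most $2^{N\log N-N^{1+\varepsilon}}$.*

Case (I) is the trio-expressible case of [12, Section 11.2]. All sets of at most three worlds are closed, so $\trianglelefteq$ is total, and it is transitive by Lemma 2.3(c). It represents $c$ by Lemma 2.3(b). Different linear orders give different selections, so $N!\le\nu\le N^N$.

For (II), we first prepare two tools and then give the construction.

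### 4.1 Padding and Tiers

**Lemma 4.2 (padding).** *Let $Z\subseteq D^n$ be obtained by fixing the values of $r$ variables, and let $K$ be a closed set disjoint from $Z$. For $k\ge2$, there are at least $\nu_k(\mathbb B_{n-r}(F))$ many $k$-acyclic $K$-selections for $\mathbb B_n(F)$.*

*Proof.* By idempotence, $Z$ is closed, and its closed subsets form a copy of $\mathbb B_{n-r}(F)$. Extend a $k$-acyclic selection $c$ of this copy by
$$c'(X)=\begin{cases}X\cap K&\text{if }X\cap K\neq\emptyset,\\ c(X\cap Z)&\text{if }X\cap K=\emptyset\text{ and }X\cap Z\ne\emptyset,\\ X&\text{otherwise.}\end{cases}$$
A closed subset of $X$ that meets $c'(X)$ falls under the same case as $X$. Hence $c'$ is a $K$-selection.

Order the three regions as $K$, then $Z$, then the rest. The relation $\trianglelefteq$ of $c'$ never leads to an earlier region. It is symmetric on the first and on the last region, and it agrees with that of $c$ on $Z$. So $c'$ is $k$-acyclic. ∎

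Taking $K=\emptyset$ shows that $\nu_k(\mathbb B_n(F))$ is non-decreasing in $n$.

In a critical loop, any base that would force a decision among three members of the loop has other models, which the operator can prefer [12, Section 10.2]. The next notion applies this idea to many cycles at once.

**Definition 4.3 (tiering).** A *tiering* is a linearly ordered partition of the worlds into *cells*. Each cell is a singleton or a *tier*, which is divided into two sides $A$ and $B$. We require:

- (T) If a closed set contains two distinct worlds from one side of a tier and a world from the other side, then it meets an earlier cell.

A pair $(a,b)\in A\times B$ is a *cross pair*. It is *live* if $\langle a,b\rangle$ meets no earlier cell.

Fix a linear order on each side. Every orientation $\sigma$ of the cross pairs defines a tournament $\prec_\sigma$ on the worlds. It follows the order of the cells between cells, the fixed order within sides, and $\sigma$ on cross pairs.

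**Lemma 4.4.** *Every nonempty closed set has a unique member that precedes all its other members under $\prec_\sigma$. Selecting this member defines a selection $c_\sigma$, which determines $\sigma$ on all live pairs.*

*Proof.* Consider the first cell that the set meets. By (T), the intersection is a singleton, lies within one side, or is one cross pair. In each case the required member exists. It keeps its property in every subset containing it, which gives (S2). For a live pair, (T) shows that $\langle a,b\rangle$ meets the tier in exactly $\{a,b\}$. Hence $c_\sigma(\langle a,b\rangle)$ reveals the orientation of the pair. ∎

### 4.2 From Operations to Tiers

*Proof of Theorem 4.1(II).* After permuting arguments, there is a ternary term operation $g$ that depends on its first two arguments.

Identify a block of $|D|^4$ coordinates with the value table of an operation $D^4\to D$. There are $q$ possible blocks, and term operations act on them by composition. By padding, it suffices to work with worlds made of $M=\lfloor n/|D|^4\rfloor$ blocks.

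Call a block *active* if it is one of the projections $\pi_1,\dots,\pi_4$. Divide these into the *halves* $\{\pi_1,\pi_2\}$ and $\{\pi_3,\pi_4\}$. Call a block *heavy* if it depends on both arguments 1 and 2, or on both arguments 3 and 4. Let $h(a)$ be the number of heavy blocks of the world $a$.

Worlds without active blocks form singleton cells. Two other worlds lie on the same side if they have the same active positions, use the same half at each of them, and agree at all other positions. The *opposite* side is obtained by switching the half at every active position. A side and its opposite form a tier. If there are $m$ active positions, both sides have $2^m$ elements. The function $h$ is constant on each tier.

Order the cells by decreasing $h$. We claim that (T) holds however ties are broken. Let $a\ne a'$ lie on one side and $b$ on the other. At some position, $a$ and $a'$ carry the two projections of one half, while $b$ carries a projection of the other half. The block of $g(a,a',b)$ at this position is heavy. At the inactive positions, idempotence leaves the blocks unchanged. Thus $h(g(a,a',b))>h(a)$, which proves (T).

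Now let $(a,b)$ be a cross pair. Any other member of $\langle a,b\rangle$ is $t(a,b)$ for a binary term operation $t$ that is not a projection. At each active position of the tier, the block of $t(a,b)$ depends on exactly one argument from each half. It is therefore neither active nor heavy. Hence, for every such $t$,
$$t(a,b)\text{ forms a singleton cell, and }h(t(a,b))=h(a).\tag{2}$$

Break ties by putting tiers before singletons. By (2), all cross pairs are then live. Their number is
$$\frac12\sum_{m\ge1}\binom Mm4^m(q-4)^{M-m}2^m=\frac{(q+4)^M-(q-4)^M}2.$$
Since $q^M\ge N/q$ and $\log(1+4/q)\ge4/q$, this is $\Omega(N^{1+4\varepsilon})$. Lemma 4.4 and Observation 2.4 complete the proof. ∎

## 5 Excluding Short Cycles

The full scheme (Acyc) leaves exactly the representable operators [12, Section 10.1]. We now measure the effect of a finite part of it.

**Theorem 5.1.** *Let $k\ge2$.*

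*(a) Every base logic with $N$ worlds satisfies $\log\nu_k\le16\,N^{1+1/\lfloor k/2\rfloor}\log^2N$.*

*(b) If every binary term operation of $F$ is a projection, then $\nu_3(\mathbb B_n(F))=\nu_{\rm tp}(\mathbb B_n(F))$.*

*(c) Otherwise, $\log\nu_k(\mathbb B_n(F))\ge N^{1+\varepsilon/k}$ for all $n$ that are sufficiently large in terms of $k$ and $D$.*

In case (b), all pairs are closed, so $\trianglelefteq$ is total. A failure of transitivity is then a violation of 3-acyclicity, and Lemma 2.3(b) gives the claim. We prove (a) and (c) in turn.

### 5.1 The Upper Bound

We combine shattering of graph orientations, as used by Kozma and Moran [18], with the halving argument for partial concept classes of Alon, Hanneke, Holzman, and Moran [2]. Partiality is needed because an operator may never compare certain worlds. These are the *detached pairs* of FRS.

*Proof of Theorem 5.1(a).* For each $k$-acyclic selection $c$, define a partial labelling $\lambda_c$ of the ordered pairs of distinct worlds. Put $\lambda_c(a,b)=1$ if $a\trianglelefteq b$, and $\lambda_c(a,b)=0$ if $b\lhd a$.

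Different selections have conflicting labellings. Indeed, if $a\in c(X)\setminus c'(X)$ and $b\in c'(X)$, then $\lambda_c(a,b)=1$, while $\lambda_{c'}(a,b)=0$ by Lemma 2.3(a).

A family of labellings *shatters* a set $S$ of pairs if every map $S\to\{0,1\}$ is the restriction of a member. Suppose our family shatters $S$, and the simple graph underlying $S$ contains a cycle $a_0,\dots,a_{\ell-1}$ with $3\le\ell\le k$. Choose one pair of $S$ for each edge, and number the cycle so that $(a_0,a_{\ell-1})$ is chosen. Prescribe $1$ on the chosen pairs $(a_i,a_{i\oplus1})$ and $0$ on the chosen pairs $(a_{i\oplus1},a_i)$. A selection realizing these values is not $k$-acyclic, a contradiction.

By the Moore bound, a graph on $N$ vertices without cycles of length at most $2j$ has at most $N^{1+1/j}+N$ edges. Thus every shattered set has size at most $d=4N^{1+1/\lfloor k/2\rfloor}$, and there are at most $N^{2d}$ shattered sets.

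For a family $\Lambda$, let $s(\Lambda)$ be the number of sets it shatters. Let $\Lambda_{p,i}$ consist of its members with value $i$ at the pair $p$. Then
$$s(\Lambda)\ge s(\Lambda_{p,0})+s(\Lambda_{p,1}).$$
To see this, note that a set shattered by either subfamily omits $p$. If $S$ is shattered by both, then $\Lambda$ shatters both $S$ and $S\cup\{p\}$.

To encode $\lambda_c$, start with the whole family and go through the pairs in a fixed order. At $p$, predict the value $i$ that maximizes $s(\Lambda_{p,i})$, choosing $0$ in a tie. If $\lambda_c(p)$ is defined and differs from the prediction, record $p$ and replace $\Lambda$ by $\Lambda_{p,\lambda_c(p)}$.

Each record at least halves $s(\Lambda)$, which stays positive because $\lambda_c\in\Lambda$. So there are at most $2d\log N$ records. They determine the whole run, and hence a total labelling that extends $\lambda_c$. Conflicting labellings therefore have different records. This gives $\nu_k\le(N^2)^{2d\log N}$. ∎

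### 5.2 The Lower Bound

*Proof of Theorem 5.1(c).* We reuse the cells of Section 4.2 and break ties at random, following Erdős's method for graphs of large girth [11].

Let $m=\lfloor4(M+1)/q\rfloor$, a mode of the binomial distribution with parameters $M$ and $4/q$. At least $q^M/(M+1)$ worlds have exactly $m$ active blocks. Call their tiers *typical*. Put $L=2^m$ and $p=L^{-1+1/k}$. Let $\tau\ge1$ be the number of binary term operations that are not projections.

Independently place each singleton cell after all tiers with the same value of $h$ with probability $p^{1/\tau}$, and before them otherwise.

Fix a tier. The worlds $t(a,b)$, for cross pairs $(a,b)$ and non-projections $t$, are pairwise distinct. Indeed, at each active position, the block $t(\pi_i,\pi_j)$ depends on exactly the arguments $i$ and $j$. The half used by each side is fixed, so this block determines $i$, $j$, and $t$. By (2), the cross pairs of the tier are therefore live independently, each with probability $p$.

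Call a live pair of a typical tier *free* if it lies on no cycle of at most $k$ live pairs. Given that a pair of a typical tier is live, the expected number of such cycles through it is at most
$$\sum_{4\le\ell\le k}L^{\ell-2}p^{\ell-1}\le kL^{-1/k}\le\tfrac12$$
for large $n$. There are at least $q^ML/(2(M+1))$ cross pairs in typical tiers. So some outcome has at least
$$\frac{q^ML^{1/k}}{4(M+1)}$$
free pairs. As $L=\Omega(N^{4\varepsilon})$, this exceeds $N^{1+\varepsilon/k}$ for large $n$.

Fix this outcome. Orient the free pairs arbitrarily and all other cross pairs from $A$ to $B$. By Lemma 4.4, different choices give different selections. It remains to show that they are $k$-acyclic.

On distinct worlds, $\trianglelefteq$ is contained in $\prec_\sigma$. A violation therefore yields a directed $\trianglelefteq$-cycle of between $3$ and $k$ distinct worlds, all in one tier. For each step $a\trianglelefteq b$ of this cycle, $\langle a,b\rangle$ meets no earlier cell. The worlds $a$ and $b$ cannot lie on the same side, since then $h(t(a,b))>h(a)$ for any binary non-projection $t$. So every step is a live cross pair. None of these pairs is free, so all are directed from $A$ to $B$. This is impossible on a directed cycle. ∎

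**Corollary 5.2.** *Suppose some binary term operation is not a projection, as in Horn logic. For every fixed $k\geq 2$, the proportion of representable operators among the AGM operators satisfying (Acyc$_k$) tends to zero doubly exponentially in $n$.*

*Proof.* Combine Theorem 5.1(c) with Observation 2.4. ∎

## 6 Affine and Krom Logic

As a power of $N$, the quantity $\log\nu$ has exponent $1$ in classical logic and exponent $2$ in Horn logic. Affine logic behaves differently from both.

**Theorem 6.1.** *For all large $n$, with $N=2^n$,*
$$N^{1.377}\le\log\nu(\mathbb A_n)\le N^{1.994}\qquad\text{and}\qquad N^{1.377}\le\log\nu(\mathbb K_n)=O(N^2/\sqrt n).$$

In both logics all pairs are closed. So $\trianglelefteq$ is total, and every cross pair of a tiering is live. Below, $H$ denotes the binary entropy function.

### 6.1 The Lower Bounds

By padding, assume that $6$ divides $n$. Put $u=\binom n{n/3}$, $s=\binom{n/2}{n/3}$, and $T=\lfloor u/(8s)\rfloor$. Choose sets $S_1,\dots,S_T$ of $n/2$ atoms independently and uniformly.

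A world of size $n/3$ *fits* the index $i$ if it is contained in $S_i$ or in its complement. This has probability $2s/u$. Among the worlds that fit only $i$, let $A_i$ contain those inside $S_i$, and $B_i$ the others.

Given $S_i$, consider one world of size $n/3$ inside $S_i$ and one inside its complement. The probability that either fits another index is at most $4Ts/u\le1/2$. Hence some outcome satisfies
$$\sum_i|A_i||B_i|\ge Ts^2/2=N^{\frac32H(1/3)-o(1)},\qquad\text{where }\tfrac32H(1/3)>1.377.$$

Use the nonempty sets $A_i\cup B_i$ as tiers and all other worlds as singleton cells. Let $a\ne a'$ lie on one side and $b$ on the other. Their majority is $a\cap a'$, which has fewer than $n/3$ elements. Their sum is $(a\mathbin\triangle a')\cup b$, which has more. So (T) holds if the cells are ordered by increasing size of their worlds for Krom logic, and by decreasing size for affine logic. Lemma 4.4 gives both lower bounds.

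### 6.2 The Upper Bounds

Put $m=\lfloor0.99n\rfloor$. A *slice* is a set of worlds obtained by fixing the last $n-m$ coordinates. We identify each slice with $\mathbb F_2^m$. First record $\trianglelefteq$ within all slices, using $N2^m$ bits. For each world $b$ and each slice $C$ not containing $b$, it remains to encode
$$U=\{a\in C\mid b\trianglelefteq a\}.$$

**Krom logic.** On $C$, draw an arc from $a$ to $a'$ if $a\trianglelefteq a'$ and the sets $a\mathbin\triangle b$ and $a'\mathbin\triangle b$ are comparable. Then $\{b,a,a'\}$ is closed under majority, so no arc leaves $U$ by Lemma 2.3(c). By Lemma 2.5 and totality, $U$ is determined by a translate of an antichain in $\{0,1\}^m$. With (1), we obtain
$$\log\nu(\mathbb K_n)\le N2^m+N^22^{-m}\log\operatorname{Ded}(m)=O(N^2/\sqrt n).$$

**Affine logic.** Write $\binom m{\le d}=\sum_{i\le d}\binom mi$. We use two known facts about polynomial functions on $\mathbb F_2^m$.

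- *Croot–Lev–Pach lemma* [6, 10]. If $\deg P\le d$, then the matrix $(P(x+y))_{x,y}$ has rank at most $2\binom m{\le d/2}$.
- *Reed–Muller duality* [19]. A function that is orthogonal to all polynomials of degree at most $m-e-1$ has degree at most $e$.

Put $e=\lfloor m/10\rfloor$. Call a world $b$ *good* if there is a polynomial $P$ on its slice, of degree at most $m-e-1$, such that $P(b)=1$ and $P(z)=0$ for all $z\lhd b$ in that slice. Otherwise $b$ is *bad*. The recorded data determine which worlds are good.

**Lemma 6.2.** *Each slice has at most $\binom m{\le e}^2$ bad worlds.*

*Proof.* Let $b$ be bad. On polynomials of degree at most $m-e-1$, evaluation at $b$ is then a linear combination of the evaluations at worlds $z\lhd b$ of the slice. By duality, there is a polynomial $Q_b$ of degree at most $e$ with $Q_b(b)=1$ whose support lies in $\{b\}\cup\{z\mid z\lhd b\}$.

The matrix $Q=(Q_b(b'))$, indexed by the bad worlds of the slice, has rank at most $\binom m{\le e}$. Since $\lhd$ is asymmetric, the entrywise product of $Q$ and its transpose is the identity matrix. The rank of an entrywise product is at most the product of the ranks. ∎

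**Lemma 6.3.** *If $b$ is good, then $U$ is determined by the recorded data and a subset of $C$ of size at most $2\binom m{\le0.45m}$.*

*Proof.* For distinct $a,a'\in C$, draw an arc from $a$ to $a'$ if $a\trianglelefteq a'$ and $b\trianglelefteq b+a+a'$. Both comparisons lie within slices, so this digraph is known.

Consider an arc with $a\in U$. The plane $X=\{b,a,a',b+a+a'\}$ is closed. If $b+a+a'\in c(X)$, then $b\in c(X)$ by Lemma 2.3(a). So $c(X)$ meets $\{b,a,a'\}$ in any case, and Lemma 2.3(c) gives $a'\in U$.

Let $I$ be the set provided by Lemma 2.5. For distinct $a,a'\in I$, one of $a\trianglelefteq a'$ and $a'\trianglelefteq a$ holds, but there is no arc between them. Hence $b+a+a'\lhd b$. If $P$ witnesses that $b$ is good, then $(P(b+a+a'))_{a,a'\in I}$ is an identity matrix. Since $\deg P\le0.9m$, the Croot–Lev–Pach lemma bounds $|I|$ as claimed. ∎

Recall that $\binom m{\le\gamma m}\le2^{H(\gamma)m}$ for $\gamma\le1/2$. We have $H(0.1)<0.47$ and $H(0.45)<0.993$. Spend $N$ bits on each bad world, and use Lemma 6.3 for the good ones. This gives
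$$\log\nu(\mathbb A_n)\le N2^m+N^22^{-0.06m}+2(m+1)N^22^{-0.007m}\le N^{1.994}$$
for large $n$, and completes the proof of Theorem 6.1. ∎

## 7 Further Discussion

### 7.1 Dependence on the Prior Beliefs

The number $\nu$ counts the ways of revising an inconsistent state, and it bounds the count for every other state. The lower bounds also carry over to consistent states. By Lemma 4.2, a state that rules out some assignment to $r$ variables has at least as many revisions as the inconsistent state over $n-r$ variables.

For a complete state, that is, one with a single model, we can take $r=1$. Thus every complete Horn state has $2^{\Theta(4^n/\sqrt n)}$ AGM revisions. The same holds for any fixed non-tautological Horn base as the signature grows.

### 7.2 Descriptions by Several Preorders

One might try to explain cyclic preferences by combining several transitive ones, for instance through voting. Suppose a fixed rule turns $t$ total preorders on the worlds into a selection, and that it produces all Horn revisions of some complete state. Then $N^{Nt}\ge2^{\Omega(4^n/\sqrt n)}$, so $t=\Omega(2^n/n^{3/2})$. No such rule can work with polynomially many preorders.

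## 8 Related Work

**Revision in general logics.** Delgrande and Peppas [7] and Delgrande, Peppas, and Woltran [8] obtain preorder representations by adding (Acyc). FRS [12] characterize all AGM operators, as well as the logics in which all of them are representable. Creignou et al. [5] study revision in Boolean fragments defined by closure operations. We know of no earlier asymptotic count of AGM operators in these fragments. Table 1 summarizes our bounds.

| Logic | $\log\nu$ | $\log\nu_3$ | $\log\nu_k$, fixed $k\ge4$ |
|---|---|---|---|
| classical | $\sim N\log N$ | $\sim N\log N$ | $\sim N\log N$ |
| affine | between $N^{1.377}$ and $N^{1.994}$ | $\sim N\log N$ | $\sim N\log N$ |
| Krom | between $N^{1.377}$ and $O(N^2/\sqrt n)$ | $\sim N\log N$ | $\sim N\log N$ |
| Horn | $\Theta(N^2/\sqrt n)$ | $\Theta(N^2/\sqrt n)$ | $N^{1+\Theta(1/k)}$ |

*Table 1. Bounds for $N=2^n\to\infty$. In every row, $\log\nu_{\rm tp}\sim N\log N$.*

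**Finite characterizability.** Yaggie and Turán [22] show that finitely many postulates of their format cannot replace (Acyc) in Horn logic. Corollary 5.2 concerns only the finite parts of (Acyc). For these it gives a stronger conclusion, in more logics: almost every operator they admit is non-representable.

**Choice theory.** Conditions (S1) and (S2) correspond to the weak axiom of revealed preference, and (Acyc) to a form of the strong axiom [16]. Caradonna [3] characterizes the domains on which the weak axiom ensures rationalizability. Echenique [9] counts substitutable and related choice rules. Giarlotta, Petralia, and Watson [14] show that boundedly rational choice functions are rare among all choice functions. Both counts take every subset as a menu, where the weak axiom already implies transitivity.

**Methods.** The use of the Croot–Lev–Pach lemma in Lemma 6.3 follows Pohoata and Zakharov's bound for skew corner-free sets [20]. There, one polynomial serves many points. Here, each world has its own set of predecessors, and Lemma 6.2 supplies the polynomials without assuming transitivity. The complementary supports in Section 6.1 resemble the simultaneous double product construction of Cohn et al. [4]. Treating value tables of operations as tuples, as in Section 4.2, is a standard device of universal algebra [13].

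## 9 Summary and Conclusion

In a finite-domain fragment defined by idempotent operations, total preorders describe either all AGM operators or asymptotically almost none. If some pair of worlds is inexpressible, excluding cycles up to a fixed length does not change this. For Horn logic, describing an arbitrary AGM revision of a complete state takes $\Theta(4^n/\sqrt n)$ bits, whereas a total preorder takes at most $n2^n$.

The leading constant for Horn logic and the exact exponents for affine and Krom logic remain open. In particular, we do not know whether the Krom exponent is smaller than $2$.
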